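\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dH}{\mathrm d_{\mathrm{Hell}}}
\newcommand{\dKL}{\mathrm d_{\mathrm{KL}}}
\newcommand{\Eapp}{\mathcal E_{\mathrm{app}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Sharp bounds for tensor reconstruction of densities]
{Sharp a priori bounds for the low-rank tensor reconstruction of
concentrated densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

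\begin{abstract}
A concentrated probability density can be approximated by pulling it back
through an inexact transport map and fitting tensor trains on a family of
layers. The convergence theorem of Eigel, Gruhlke and Marschall for this method
leaves the low-rank error unquantified, and its constants depend on the layers
and on pointwise bounds. This paper proves an estimate with absolute constants,
in Hellinger distance and Kullback--Leibler divergence. For log-densities with
bounded Hessian, every term is explicit in the quality of the transport. If the
pulled-back density has R\'enyi divergence at most $\bar\kappa\ge1$ from the
standard Gaussian on $\R^d$, then squared Hellinger error $\eps$ is reached with
ranks, density evaluations and work of size
$\exp(O(\sqrt{d\sigma}\log(ed/\sigma)))$, where
$\sigma=\bar\kappa+1/\eps\le d$. No convexity is required. A lower bound on the
ranks matches this exponent in all three parameters, for Cartesian and polar
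coordinates, arbitrary bases and any number of shells. For well-conditioned
log-concave densities we also show that subexponential ranks suffice exactly
when the mutual information across every cut is $o(d)$.
\end{abstract}
\maketitle

\section{Overview}

We determine how the cost of a tensor train (TT) representation of a density
depends on the transport map used to precondition it. The setting is that of
Eigel, Gruhlke and Marschall~\cite{EGM}. A target density $f$ on $\R^d$, known up
to a factor, is pulled back by an approximate transport. The resulting
\emph{perturbed prior} is split into layers, typically spherical shells, and on
each layer a tensor train is fitted to point values by the Variational Monte
Carlo (VMC) method~\cite{ESTW}. The main result \cite[Theorem~4.3]{EGM} bounds
the Hellinger and Kullback--Leibler errors by
\begin{equation}\label{eq:old}
C\Big(\sum_{\ell=1}^L\big(\mathcal E^\ell_{\rm best}+\mathcal E^\ell_{\rm sing}
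+\mathcal E^\ell_{\rm gen}\big)+\mathcal E_{\rm trun}\Big).
\end{equation}
The terms account for the basis, the ranks, the samples and the outer layer. The
model functions are confined to intervals $[\underline c,\overline c]$ with
$\underline c>0$, the constant depends on these and on the layers, and the bound
on $\mathcal E_{\rm gen}$ is at best of order $N^{-1/2}$ for $N$ samples. No a
priori bound on $\mathcal E_{\rm sing}$ is given, see \cite[Remark~3.2]{EGM}.
Hence \eqref{eq:old} does not tell what is gained by a better transport, or
whether the cost is exponential in $d$.

Theorem~\ref{thm:main} replaces \eqref{eq:old} by an estimate for VMC with a
modified loss. It holds for every density, has absolute constants, and has a
statistical term of order $\log N/N$ in the bounded case. If the logarithm of the
perturbed prior has a bounded Hessian, it also quantifies the basis, rank and
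truncation errors. Theorem~\ref{thm:sharp} shows that the outcome is sharp. When
the R\'enyi divergence of order two from the Gaussian reference is at most
$\bar\kappa$, the worst-case rank $r$ needed for a small squared Hellinger error
$\eps$ satisfies
\begin{equation}\label{eq:Xi}
\log r\asymp\Xi(\sigma):=\sqrt{d\sigma}\,\log\frac{ed}{\sigma},
\qquad \sigma=\bar\kappa+\frac1\eps\le d .
\end{equation}
The same exponent bounds the number of evaluations and the work. At fixed
accuracy, the worst-case cost is therefore subexponential in $d$ if and only if
$\bar\kappa=o(d)$.

Earlier rank bounds cover Gaussian densities with structured precision
matrices~\cite{RDGS}, or rely on Sobolev regularity~\cite{GH} and then grow
exponentially in $d$ unless the variables have decaying weights. Surrogates for
the square root of a density were developed in \cite{CuiD,CDZ,WZ}. For a root of
class $C^2$, Westermann and Zech~\cite{WZ} obtain the Hellinger rate $M^{-2/d}$
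with $M$ polynomials, which again asks for exponentially large $M$. The
statistical error of tensor regression is studied in \cite{EST,MN}. Rates of
order $1/N$ for bounded least squares are known~\cite{MN}, and our treatment of
the statistical term uses classical tools. The main new contributions are the
approximation bound and its converse.

The closest earlier work is by Baliga~\cite{Bal}, who learns a distribution from
its own samples. Under a Hessian bound and a uniform covariance bound for all
Gaussian tilts of the distribution, it is shown there that squared total
variation error $\eps$ costs $\binom{d+k}{k}^{\Theta(1)}$ samples, with
$k\asymp\sqrt{d/\eps}$, and that this many also suffice in Kullback--Leibler
divergence. This is the scale of the term $1/\eps$ in \eqref{eq:Xi}. Those results
concern sample sizes and imply no bounds on tensor ranks. We need no covariance
condition, and we find a second scale $\sqrt{d\bar\kappa}$, which is unavoidable
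for ranks even on well-conditioned log-concave densities. The ideas that we share
with \cite{Bal} and with other works are credited where they are used.

\medskip
Section~\ref{sec:density} measures the defect of a transport and shows that it
controls the gradient of the perturbation. Section~\ref{sec:TT} sets up the model
class and the regression. The upper and lower error estimates are proved in
Section~\ref{sec:error}. Section~\ref{sec:alg} attains the upper bound without
nonconvex optimization. Section~\ref{sec:app} treats Bayesian inversion and the
mutual information criterion.

\section{Density representation}\label{sec:density}

Let $d\ge2$ and $X=Y=\R^d$. As in \cite{EGM}, we write
$\dH(g_1,g_2)=\int(\sqrt{g_1}-\sqrt{g_2})^2\dd x$, without a square root, and
$\dKL(g_1,g_2)=\int g_1\log(g_1/g_2)\dd x$. The Euclidean norm of a vector or
tensor is $|\cdot|$. We use the following facts from \cite{BGL}. If $F$ is
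$\beta$-Lipschitz and $x$ is standard Gaussian, then each of the events
$\pm(F(x)-\E F)>\beta u$, $u\ge0$, has probability at most $e^{-u^2/2}$. If
$\mu=e^{-V}$ is a probability density with $\nabla^2V\succeq\alpha I$,
$\alpha>0$, then
\begin{equation}\label{eq:BE}
\operatorname{Var}_\mu F\le\frac1\alpha\int|\nabla F|^2\dd\mu,\qquad
\frac\alpha2W_2^2(\nu,\mu)\le\dKL(\nu,\mu)
\le\frac1{2\alpha}\int\Big|\nabla\log\frac\nu\mu\Big|^2\dd\nu ,
\end{equation}
where $W_2$ is the quadratic Wasserstein distance.

\subsection{Inexact transport and its defect}

Let $f$ be a probability density on $Y$ that can be evaluated up to a constant
factor, and let $\tilde T\colon X\to Y$ be a diffeomorphism. The perturbed prior
$\tilde\pi_0$ has the density
$\tilde f_0=(f\circ\tilde T)|\det\mathcal J_{\tilde T}|$. Fix a reference
probability measure $\pi_0$ with density $f_0>0$, let $\|\cdot\|$ be the norm of
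$L^2(\pi_0)$, and put
\[
h=\tilde f_0/f_0,\qquad \psi=\sqrt h,\qquad v=\log h .
\]
Then $\|\psi\|=1$, and the transport is exact when $h=1$. We measure its defect by
\[
\kappa=-2\log\int\psi\dd\pi_0,\qquad \kappa_2=\log\int h^2\dd\pi_0,\qquad
\tau(s)=\tilde\pi_0(v>s).
\]
The first two are the R\'enyi divergences of orders $1/2$ and $2$. The tail $\tau$
also governs importance sampling~\cite{CD}. The inequalities of Jensen and Markov
give
\begin{equation}\label{eq:defects}
\kappa\le\dKL(f_0,\tilde f_0),\qquad \kappa\le\dKL(\tilde f_0,f_0)\le\kappa_2,
\qquad \tau(s)\le e^{\kappa_2-s}.
\end{equation}
Moreover, every measurable set $A$ satisfies
\begin{equation}\label{eq:sets}
\tilde\pi_0(A)\le\tau(s)+e^s\pi_0(A).
\end{equation}

Fix $\zeta\in(0,1]$. For $0\le p\in L^1(\pi_0)$ put
$h_p=(1-\zeta)\,p/\!\int p\dd\pi_0+\zeta$, where the quotient is read as $1$ if
the integral vanishes. The surrogate $f_p$ is the density of the push-forward of
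$h_p\pi_0$ under $\tilde T$. A defensive term such as $\zeta$ is also used in
\cite{CuiD}.

\begin{lemma}(\textbf{error transfer})\label{lem:transfer}
For every $s\ge0$,
\begin{align}
\dH(f,f_p)&\le4\|\psi-\sqrt p\|^2+2\zeta,\label{eq:H}\\
\dKL(f,f_p)&\le\big(2+s+\log(1/\zeta)\big)\dH(f,f_p)+\int_s^\infty\tau(t)\dd t.
\label{eq:KL}
\end{align}
\end{lemma}

\begin{proof}
Both divergences are invariant under $\tilde T$, so we compare $h$ with $h_p$.
Normalizing $\sqrt p$ at most doubles its distance from the unit vector $\psi$,
and $\dH$ is convex and bounded by $2$. This gives \eqref{eq:H}.

Next, $t\log t-t+1\le(2+\log_+t)(\sqrt t-1)^2$ for $t\ge0$, cf.~\cite{BM}. Indeed,
the right side minus the left side vanishes at $t=1$, decreases before and
increases afterwards. Insert $t=h/h_p$ and integrate against $h_p\pi_0$. We have
$\log_+t\le s+\log(1/\zeta)+(v-s)_+$. Also, $\log_+t=0$ unless $h>h_p$, and in that
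case $(\sqrt h-\sqrt{h_p})^2\le h$. Since
$\int(v-s)_+\dd\tilde\pi_0=\int_s^\infty\tau$, we obtain \eqref{eq:KL}.
\end{proof}

\subsection{The gradient of the perturbation}

The explicit estimates rest on one regularity condition.

\begin{assumption}(\textbf{bounded curvature})\label{ass}
The reference $\pi_0$ is the standard Gaussian measure, $v\in C^2(X)$, and
$\|\nabla^2v\|_\op\le\beta$ and $|\nabla^2v|\le\Lambda$ on $X$ for some
$\beta,\Lambda>0$.
\end{assumption}

One can always take $\Lambda=\beta\sqrt d$. The assumption concerns the pull-back
only, so $f$ itself may be arbitrarily concentrated. For $\beta>1$ it admits
multimodal densities.

\begin{lemma}(\textbf{exponential gradient bound})\label{lem:exp}
Let Assumption~\ref{ass} hold, except that $f_0$ may be any positive $C^2$ density
with $-\nabla^2\log f_0\preceq I$. Then
\[
\int\psi\,e^{t|\nabla v|^2/4}\dd\pi_0\le e^{t^2\Lambda^2}
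\qquad\text{for }0<t\le\frac1{2+2\beta}.
\]
\end{lemma}

\begin{proof}
As $t\beta\le1/2$, the maps $S_\pm(x)=x\pm t\nabla v(x)$ are $C^1$
diffeomorphisms of $X$. A change of variables and the Cauchy--Schwarz inequality
give
\[
\int\big(\tilde f_0(S_+x)\det\mathcal J_{S_+}(x)\;
f_0(S_-x)\det\mathcal J_{S_-}(x)\big)^{1/2}\dd x\le1 .
\]
By Taylor's formula,
\[
f_0(S_+x)f_0(S_-x)\ge f_0(x)^2e^{-t^2|\nabla v|^2},\qquad
v(S_+x)\ge v(x)+\big(t-\tfrac12\beta t^2\big)|\nabla v|^2 .
\]
The product of the determinants is
$\det(I-t^2(\nabla^2v)^2)\ge e^{-2t^2\Lambda^2}$, because $\log(1-y)\ge-2y$ on
$[0,1/4]$. The integrand is thus at least
\[
f_0\,\psi\exp\Big(\tfrac t2\big(1-t-\tfrac12\beta t\big)|\nabla v|^2
-t^2\Lambda^2\Big),
\]
and $1-t-\beta t/2\ge1/2$.
\end{proof}

\begin{proposition}(\textbf{gradient and defect})\label{prop:grad}
Under Assumption~\ref{ass}, the mean $G=\int|\nabla v|\dd\pi_0$ satisfies
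\[
G^2\le14\Lambda\sqrt{1+\kappa}+12(1+\beta)^2(1+\kappa).
\]
\end{proposition}

\begin{proof}
Let $u=(2\kappa+4\log2)^{1/2}$ and $A=\{|\nabla v|<G-\beta u\}$. The function
$|\nabla v|$ is $\beta$-Lipschitz, so
$\int_A\psi\dd\pi_0\le\pi_0(A)^{1/2}\le e^{-u^2/4}$. Since
$\int\psi\dd\pi_0=2e^{-u^2/4}$, the integral of $\psi$ over $X\setminus A$ is at
least $e^{-u^2/4}$. Lemma~\ref{lem:exp} now yields
\[
(G-\beta u)_+^2\le4t\Lambda^2+u^2/t .
\]
For $t=\min\{u/(2\Lambda),1/(2+2\beta)\}$, the right side is at most
$4u\Lambda+(2+2\beta)u^2$. Hence $G^2\le8u\Lambda+4(1+\beta)^2u^2$. Finally,
$u^2\le3(1+\kappa)$.
\end{proof}

\begin{remark}
This is a reverse logarithmic Sobolev inequality; see \cite{EL} for one of a
different type. A bound on the Fisher information by the Kullback--Leibler
divergence and the Hessian, obtained by moving mass along the gradient, appears in
\cite[Section~4]{Bal}. Moving both measures, in opposite directions, gives
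exponential integrability and a bound in terms of the smaller quantity $\kappa$.
\end{remark}

\section{Low-rank tensor train format}\label{sec:TT}

\subsection{Layer based model class}

Let $X^1,\dots,X^L\subset X$ be disjoint, let $K$ be their union, and put
$X^{L+1}=X\setminus K$. For $\ell\le L$, let $\Phi^\ell\colon\hat X^\ell\to X^\ell$
be a diffeomorphism defined on a box. We assume that it is \emph{rank 1 stable}
\cite[Definition~2.3]{EGM}, that is, its components and its Jacobian determinant
are products of univariate functions. The examples are Cartesian coordinates, and
polar coordinates on shells centred at the origin,
\begin{equation}\label{eq:polar}
(x_1,x_2)=\rho\,(\cos\theta_0,\sin\theta_0)\prod_{l=1}^{d-2}\sin\theta_l,\qquad
x_i=\rho\cos\theta_{i-2}\prod_{l=i-1}^{d-2}\sin\theta_l\quad(i\ge3).
\end{equation}
The model class $\M$ consists of the nonnegative $p\in L^1(\pi_0)$ that are
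constant on $X^{L+1}$ and satisfy
\[
p\circ\Phi^\ell(\hat x)=G^\ell_1(\hat x_1)\cdots G^\ell_d(\hat x_d),
\qquad \ell\le L .
\]
Here each $G^\ell_i$ is a matrix of size at most $r\times r$, with entries in a
prescribed space of univariate functions of dimension at most $\bar n$. Put
$D=Ld\bar nr^2+2$. Then $\M$ is a cone, and for fixed $x$ the value $p(x)$ is a
polynomial of degree at most $d$ in $D-1$ coefficients.

We say that $\M$ \emph{resolves degree $k$} if it contains $P^2\mathbf 1_K$ for
every polynomial $P$ on $X$ of total degree at most $k$.

\begin{lemma}(\textbf{ranks of polynomials})\label{lem:rank}
For any rank 1 stable maps $\Phi^\ell$, degree $k$ is resolved by a class with
$\bar n\le r=\binom{d+2k}{2k}$.
\end{lemma}

\begin{proof}
The polynomial $P^2$ is a combination of $r$ monomials. Each monomial composed
with $\Phi^\ell$ is a product of univariate functions. Let these factors span the
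univariate spaces and use diagonal inner cores.
\end{proof}

In polar coordinates the factors are algebraic polynomials in $\rho$ and
trigonometric polynomials in the angles, all of degree at most $2k$.

\subsection{Tensor train regression with a clipped loss}

Draw $x^1,\dots,x^N$ independently from $\pi_0$ and evaluate $u=c\psi$ at these
points, where $c>0$ is the unknown normalization. For $\delta\in(0,1)$ put
\begin{equation}\label{eq:eta}
\eta=\frac4N\Big(D\log(66dN)+\log\frac8\delta\Big),
\end{equation}
and suppose that $\eta\le1/2$. Let $B$ be the $\lceil2\eta N\rceil$-th largest of
the values $u(x^i)$, and define
\[
\mathscr J_N(p)=\frac1N\sum_{i=1}^N\min\big\{|u(x^i)-\sqrt{p(x^i)}|,B\big\}^2
+\|(\sqrt p-B)_+\|^2 .
\]
The penalty needs no evaluation of $f$ and replaces the constraint
$p\le\overline c$. Once $B$ is known, the minimization decouples over the layers.
Choose $\hat p\in\M$ with
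$\mathscr J_N(\hat p)\le\inf_\M\mathscr J_N+B^2\eta$; if $B=0$, take $\hat p=0$.
The reconstruction is $\tilde f^{\rm TT}=f_{\hat p}$. We compare it with
\[
\Eapp=\inf_{p\in\M}\|\psi-\sqrt p\|^2 ,
\]
which is the sum of the best approximation errors on the $L+1$ layers.

\begin{lemma}(\textbf{generalization error})\label{lem:gen}
With probability at least $1-\delta$, for all $s\in\R$,
\[
\|\psi-\sqrt{\hat p}/c\|^2\le24\,\Eapp+90\big(\tau(s)+e^s\eta\big).
\]
\end{lemma}

\begin{proof}
By homogeneity we may assume $c=1$. Consider the sets $A=\{|\psi-\sqrt p|>t\}$
with $p\in\M$ and $t\ge0$. Membership of a point $x$ is determined by the signs of
$p(x)-(\psi(x)\pm t)^2$ and $\psi(x)-t$. These are three polynomials of degree at
most $d$ in $D$ variables. By Warren's theorem in the form
\cite[Corollary~2.1]{GJ}, any $m\ge D$ such polynomials have at most
$(8edm/D)^D$ sign patterns. Our sets therefore cut out at most $S=(66dN)^D$
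subsets of any $2N$ points.

Let $\pi_N$ be the empirical measure. The relative Vapnik--Chervonenkis
inequalities \cite[Theorem~5.1]{BBL} state that, with probability at least
$1-\delta$ and for all $A$,
\[
|\pi_0(A)-\pi_N(A)|^2\le\frac4N\log\frac{8S}\delta\cdot\max\{\pi_0(A),\pi_N(A)\}.
\]
It follows that
\begin{equation}\label{eq:VC}
\pi_0(A)\le2\pi_N(A)+\eta,\qquad \pi_N(A)\le2\pi_0(A)+\eta .
\end{equation}
Integrating against $2t\dd t$ over $[0,B]$ gives the same inequalities for the
means of $\min\{|\psi-\sqrt p|,B\}^2$, with $B^2\eta$ in place of $\eta$.

Put $T=\|(\psi-B)_+\|^2$. For $w\ge0$ we have pointwise
\begin{gather*}
(w-B)_+\le|\psi-w|+(\psi-B)_+,\\
|\psi-w|\le\min\{|\psi-w|,B\}+(\psi-B)_++(w-B)_+ .
\end{gather*}
The first inequality gives $\mathscr J_N(p)\le4\|\psi-\sqrt p\|^2+B^2\eta+2T$ for
all $p\in\M$. The second then gives
\[
\|\psi-\sqrt{\hat p}\|^2\le3\big(2\mathscr J_N(\hat p)+B^2\eta+T\big)
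\le24\,\Eapp+15(B^2\eta+T).
\]
Now apply \eqref{eq:VC} with $p=0$. Since $\pi_N(\psi>B)\le2\eta$, we get
$\pi_0(\psi>B)\le5\eta$, so $T\le\tau(s)+5e^s\eta$ by \eqref{eq:sets}. If $B>0$,
letting $t\uparrow B$ shows that $\pi_0(\psi\ge B)\ge\eta/2$. Applying
\eqref{eq:sets} to $\{\psi\ge B\}$ and dividing by the measure of this set yields
$B^2\eta\le2\tau(s)+e^s\eta$.
\end{proof}

\section{Error estimates}\label{sec:error}

We now combine the preceding results. The one remaining ingredient of the upper
bound is Lemma~\ref{lem:poly} on polynomial approximation, which is proved in
Section~\ref{sec:poly}.

\begin{theorem}(\textbf{a priori convergence})\label{thm:main}
\begin{enumerate}
\item[(i)] Let $f$, $\tilde T$, $\pi_0$ and $\M$ be arbitrary, and let
$\eta\le1/2$ be given by \eqref{eq:eta}. With probability at least $1-\delta$, for
all $s\ge0$,
\begin{align*}
\dH(f,\tilde f^{\rm TT})&\le\mathcal E:=96\,\Eapp+360\big(\tau(s)+e^s\eta\big)+2\zeta,\\
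\dKL(f,\tilde f^{\rm TT})&\le\big(2+s+\log(1/\zeta)\big)\,\mathcal E
+\int_s^\infty\tau(t)\dd t .
\end{align*}
\item[(ii)] Let Assumption~\ref{ass} hold and let $s\ge1$. Suppose that $K$
contains the ball $\{|x|\le\sqrt d+2\sqrt s\}$ up to a null set, and that $\M$
resolves a degree
\begin{equation}\label{eq:k}
k\ge112\big(\Lambda\sqrt{1+\kappa}+(1+\beta)^2(\kappa+s)\big).
\end{equation}
Then
\[
\Eapp\le\frac{64\Lambda^2}{k^2}+9\tau(s)+9e^{-s}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemmas~\ref{lem:transfer} and~\ref{lem:gen}, since $f_p$ does
not change when $p$ is rescaled. For (ii), take the polynomial $P$ of
Lemma~\ref{lem:poly} and $p=P^2\mathbf 1_K$. As $\psi\ge0$, we have
$\Eapp\le\|\psi-P\|^2+\tilde\pi_0(X\setminus K)$. Gaussian concentration gives
$\pi_0(X\setminus K)\le e^{-2s}$, so the last term is at most $\tau(s)+e^{-s}$ by
\eqref{eq:sets}.
\end{proof}

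\begin{remark}
The setting of \cite{EGM} corresponds to an $f_0$ that is constant on each bounded
layer and Gaussian outside. The contribution of $X^\ell$ to $\Eapp$ is at most the
best $L^1$ error on $X^\ell$, and it is through the $L^1$ error that the Hellinger
bound in \eqref{eq:old} is derived. If $h\le\overline c$ on $K$ with
$\overline c\ge1$, the choice $s=\log\overline c$ bounds $\tau(s)+e^s\eta$ by the
truncated mass plus $\overline c\,\eta=O(\overline c\,D\log(dN)/N)$ for fixed
$\delta$. Note also that $\Eapp^{1/2}$ is $1$-Lipschitz in $\psi$. To benefit from
(ii), it is thus enough that $\tilde f_0$ is close in Hellinger distance to a
density satisfying Assumption~\ref{ass}.
\end{remark}

Let $\mathcal F(d,\beta,\bar\kappa)$ be the set of perturbed priors that satisfy
Assumption~\ref{ass} with $\Lambda=\beta\sqrt d$ and have $\kappa_2\le\bar\kappa$.
Recall $\Xi$ from \eqref{eq:Xi}.

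\begin{theorem}(\textbf{sharp complexity})\label{thm:sharp}
For every $\beta>0$ there are positive constants $c_\beta,C_\beta,\eps_0,d_0$ such
that the following holds whenever $\bar\kappa\ge1$, $0<\eps\le1$ and
$\sigma=\bar\kappa+1/\eps\le d$.
\begin{enumerate}
\item[(i)] There are a model class in polar (or Cartesian) coordinates, a weight
$\zeta$ and a sample size, with $r,D,N\le\exp(C_\beta\Xi(\sigma))$, such that for
each $\tilde f_0\in\mathcal F(d,\beta,\bar\kappa)$ we have
$\dH(f,\tilde f^{\rm TT})\le\eps$ with probability at least $1-e^{-d}$. The same
holds for $\dKL$ with $\sigma$ replaced by
$\sigma'=(\bar\kappa+\log(e/\eps))/\eps$, provided that $\sigma'\le d$.
\item[(ii)] Let $d\ge d_0$ and $\eps\le\eps_0$. There is
$\tilde f_0\in\mathcal F(d,\beta,\bar\kappa)$ with the following property. Let $g$
be a probability density with $\dH(\tilde f_0,g)\le\eps$. Suppose that $g$ is a
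tensor train of rank $r$ in Cartesian coordinates, or in the coordinates
\eqref{eq:polar} on each member of a partition of $X$ into centred shells. Then
\[
r\ge\exp(c_\beta\,\Xi(\sigma)).
\]
The univariate factors of $g$ may be arbitrary measurable functions.
\end{enumerate}
\end{theorem}

Since $\dH\le\dKL$, the exponent is also sharp for $\dKL$ at each fixed
$\eps\le\eps_0$. For $\beta<1$, the density in (ii) is strongly log-concave.

\begin{proof}[Proof of part \textup{(i)}]
Take $L=1$, $\zeta=\eps/8$, $s=\bar\kappa+\log(C/\eps)$ with a large absolute $C$,
and $k=\lceil C'\sqrt{d\sigma}\rceil$. By \eqref{eq:defects}, both $\tau(s)$ and
$e^{-s}$ are at most $\eps/C$. Moreover, $\kappa+s=O(\sigma)$ and
$\sigma\le\sqrt{d\sigma}$. So for large $C'=C'(\beta)$, condition \eqref{eq:k}
holds and $\Lambda^2/k^2\le\eps/C$. Lemma~\ref{lem:rank} provides a class with
\[
\log r\le2k\log\big(e(1+d/(2k))\big)=O(\Xi(\sigma)).
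\]
With $\delta=e^{-d}$, we reach $\eta\le e^{-2s}$ for some $N$ with
$\log N=O(s+\log D)=O(\Xi(\sigma))$. Theorem~\ref{thm:main} gives
$\mathcal E\le\eps$.

For $\dKL$, make the same choices with $\eps'=c/\sigma'$ in place of $\eps$, where
$c$ is a small absolute constant. Then $k\asymp\sqrt{d\sigma'}$. The error is at
most $(3+s+\log(8/\eps'))\eps'$, which is at most $\eps$ for small $c$.
\end{proof}

Part (ii) is proved in Section~\ref{sec:lower}.

\subsection{Polynomial approximation in the Gaussian $L^2$ space}\label{sec:poly}

The function $\psi$ satisfies $\nabla\psi=\frac12\psi\nabla v$. Although $v$ has
only two derivatives, this identity can be iterated as often as we like. Each step
gains a factor $1/2$ once the degree exceeds a multiple of the typical value of
$|\nabla v|^2$.

\begin{lemma}\label{lem:poly}
Let Assumption~\ref{ass} hold, let $s\ge1$, and let the integer $k$ satisfy
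\eqref{eq:k}. The orthogonal projection $P$ of $\psi$ onto the polynomials of total
degree at most $k$ satisfies
\[
\|\psi-P\|^2\le64\Lambda^2/k^2+8\tau(s)+8e^{-s}.
\]
\end{lemma}

\begin{proof}
Put $R=\sqrt{k/8}$. By \eqref{eq:k} and Proposition~\ref{prop:grad}, $R\ge G$ and
$R^2\ge4\beta^2s$. Let $b(x)$ be the Euclidean projection of $\frac12\nabla v(x)$
onto the centred ball of radius $R$. The projection is $1$-Lipschitz, so
$|\nabla b|\le\Lambda/2$ almost everywhere. Let
\[
\phi=\min\{\psi,e^{s/2}\},\qquad w=\nabla\phi-\phi b .
\]
Then $\|\phi\|\le1$ and $\|\psi-\phi\|^2\le\tau(s)$. On $\{v>s\}$ we have
$|w|\le R\psi$. Almost everywhere on $\{v\le s\}$ we have
$|w|\le\frac12e^{s/2}(|\nabla v|-2R)_+$. By concentration,
\[
\int(|\nabla v|-2R)_+^2\dd\pi_0\le\int_0^\infty2y\,e^{-(R+y)^2/(2\beta^2)}\dd y
\le2\beta^2e^{-2s}.
\]
Hence $\|w\|^2\le R^2(\tau(s)+e^{-s})$.

Let $Q_l$ be the orthogonal projection onto the Hermite polynomials of total degree
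at least $l$, applied componentwise. The Hermite expansion shows that
$\|Q_lF\|\le l^{-1/2}\|Q_{l-1}\nabla F\|$ for $l\ge1$ and tensor-valued
$F\in H^1(\pi_0)$. We apply this to $F=\phi\,b^{\otimes j}$, for which
\[
\nabla F=\phi\,b^{\otimes(j+1)}+b^{\otimes j}\otimes w+\phi\,\nabla(b^{\otimes j}),
\qquad|\nabla(b^{\otimes j})|\le jR^{j-1}\Lambda/2 .
\]
Set $T_j=R^{-j}\|Q_{k+1-j}(\phi\,b^{\otimes j})\|\le1$. For $0\le j\le k/2$ we have
$k+1-j\ge4R^2$, and therefore
\[
T_j\le\frac12\Big(T_{j+1}+\frac{\|w\|}R+\frac{j\Lambda}{2R^2}\Big).
\]
Iterate this, using $\sum_{j\ge0}2^{-j-1}=\sum_{j\ge0}j2^{-j-1}=1$. We obtain
\[
\|Q_{k+1}\psi\|\le\|\psi-\phi\|+T_0
\le\sqrt{\tau(s)}+2^{-k/2}+\sqrt{\tau(s)+e^{-s}}+\frac{4\Lambda}k .
\]
The claim follows by squaring, since $2^{-k}\le e^{-s}$.
\end{proof}

\subsection{A lower bound for the ranks}\label{sec:lower}

Split $X=\R^m\times\R^n$ with $m,n\ge2$ and write its points as $(x,y)$. Both kinds
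of surrogate in Theorem~\ref{thm:sharp}(ii) have the following property.
\begin{itemize}
\item[(R)] For almost all $\rho_1,\rho_2>0$, the restriction of $g$ to
$\{|x|=\rho_1,\ |y|=\rho_2\}$ is a sum of $r$ products of a function of $x$ and a
function of $y$.
\end{itemize}
This is clear in Cartesian coordinates. In \eqref{eq:polar}, the two radii fix
$\rho$ and hence the shell. The angles $\theta_0,\dots,\theta_{m-2}$ are then
functions of $x$, and the remaining angles are functions of $y$.

We shall place small oscillations in the variable $x$ along an orthonormal frame
that turns with $y$. Product laws with such oscillations in a fixed frame are
considered in \cite[Section~2]{Bal}. The correlation estimate for hidden directions
follows an idea of Diakonikolas, Kane and Stewart~\cite{DKS}. Bounding a rank by
means of a test kernel of small operator norm is in the spirit of
Forster~\cite{For}.

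Below, $C$ denotes absolute constants and spheres carry the uniform probability
measure. For a matrix $U$, the submatrix of the rows in $S$ is $U_S$.

\begin{lemma}(\textbf{turning frames})\label{lem:frames}
There are absolute constants $C_1,C_2,C_3\ge1$ with the following property. For
integers $n\ge2$, $m\ge C_1n$ and $q\ge1$ there is a smooth map
$U\colon\R^n\setminus\{0\}\to\R^{n\times m}$, homogeneous of degree zero, with
$UU^\top=I$. Its derivatives of order $i=1,2$ in any unit direction have operator
norm at most $C_2|y|^{-i}$. For $1\le j\le n$ and independent uniform
$y,y'\in\mathbb S^{n-1}$,
\begin{equation}\label{eq:frames}
\binom nj^{-1}\sum_{|S|=j}\E\,\|U_S(y)U_S(y')^\top\|_\op^{2qj}
\le\Big(\frac{C_3qj}n\Big)^{qj}.
\end{equation}
\end{lemma}

\begin{proof}
Let $A(y)=m^{-1/2}\sum_ly_lA_l$, where $A_1,\dots,A_n\in\R^{n\times m}$ have
independent standard normal entries. For unit vectors $y,w\in\R^n$, the norm
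$|A(y)^\top w|$ lies in $[3/4,5/4]$ with probability at least $1-2e^{-m/C}$. Take
$\frac1{20}$-nets for $y$ and $w$, each of size at most $41^n$. If $C_1$ is large,
the inclusion holds on the nets with probability at least $1/2$. Call this event
$\Omega$. On $\Omega$, bilinearity shows that $M=\sup|A(y)^\top w|$ satisfies
$M\le5/4+M/10$, and that the infimum is at least $3/4-M/10$. So the singular values
of $A(y)$ lie in $[1/2,2]$ for all unit $y$.

Put $U=(AA^\top)^{-1/2}A$. On $\Omega$, the derivative bounds follow for $|y|=1$ by
differentiating the Cauchy integral for the inverse square root along a fixed
contour around $[1/4,4]$. They follow for all $y$ by homogeneity.

Fix unit vectors $y'\ne\pm y$, and let $y''$ be the normalized component of $y'$
orthogonal to $y$. Its spherical distance from $y'$ is at most
$\frac\pi2|\langle y,y'\rangle|$. Thus, on $\Omega$,
\[
\|U_S(y)U_S(y')^\top\|_\op\le C|\langle y,y'\rangle|+\|U_S(y)U_S(y'')^\top\|_\op .
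\]
Without conditioning on $\Omega$, the matrices $A(y)$ and $A(y'')$ are independent
Gaussian matrices. So for unit $w,w'\in\R^j$, the vectors $U_S(y)^\top w$ and
$U_S(y'')^\top w'$ are independent and uniform on $\mathbb S^{m-1}$. A coordinate of
a uniform point of $\mathbb S^{m-1}$ has $2l$-th moment at most $(2l/m)^l$. Using
$\frac14$-nets of size $9^j$ for $w$ and $w'$, we see that the last norm above has
$2qj$-th moment at most $4^{qj}81^j(2qj/m)^{qj}$. Likewise,
$\E\langle y,y'\rangle^{2qj}\le(2qj/n)^{qj}$.

The left side of \eqref{eq:frames}, multiplied by $\mathbf 1_\Omega$, therefore has
expectation at most $(Cqj/n)^{qj}$. It exceeds $4^j$ times this bound with
probability at most $4^{-j}$. As $\sum_{j\ge1}4^{-j}<1/2$, some realization in
$\Omega$ works for all $j$.
\end{proof}

\begin{lemma}(\textbf{univariate test function})\label{lem:test}
Let $\gamma$ be the standard Gaussian measure on $\R$, let $q\ge1$ be an integer,
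and put $\omega=4\sqrt q$. There is an odd function $\varphi\colon\R\to[-1,1]$ that
is orthogonal in $L^2(\gamma)$ to all polynomials of degree less than $q$ and
satisfies $c_*:=\int\varphi(t)\sin(\omega t)\dd\gamma\ge1/3$.
\end{lemma}

\begin{proof}
The squared moduli of the Hermite coefficients of $e^{i\omega t}$ are
$e^{-\omega^2}\omega^{2l}/l!$. Their sum over $l<q$ is at most
$2^qe^{-\omega^2/2}$. A polynomial $P$ of degree less than $q$ satisfies the
hypercontractive bound $\|P\|_{L^4}\le3^{q/2}\|P\|_{L^2}$, see \cite{BGL}. By
H\"older's inequality, $\|P\|_{L^2}\le3^q\|P\|_{L^1}$. Hence
\[
\Big|\int P(t)\sin(\omega t)\dd\gamma\Big|
\le(3\sqrt2\,e^{-4})^q\|P\|_{L^1}\le\tfrac1{10}\|P\|_{L^1}.
\]
By the Hahn--Banach theorem there is a function $\varphi_0$ with
$|\varphi_0|\le1/10$ such that $\sin(\omega t)-\varphi_0(t)$ is orthogonal to all
these $P$. We may replace $\varphi_0$ by its odd part. Take
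$\varphi(t)=(\sin(\omega t)-\varphi_0(t))/1.1$ and use
$\int\sin^2(\omega t)\dd\gamma\ge0.49$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}\textup{(ii)}]
\emph{Parameters.} Let $n=\lfloor d/(C_1+1)\rfloor$ and $m=d-n$. Put
\[
\lambda=\begin{cases}C_4\eps&\text{if }\bar\kappa\le1/\eps\quad\text{(case A)},\\
\bar\kappa/C_4&\text{if }\bar\kappa>1/\eps\quad\text{(case B)},\end{cases}
\qquad a=\sqrt{\lambda/n},\qquad q=\lfloor c_1/a\rfloor .
\]
We choose $c_1\in(0,1]$ small, then $C_4$ large, then $\eps_0$ small, and finally
$d_0$ large, all depending only on $\beta$. In case A, $\lambda\le1$ and
$\lambda n\ge C_4n/d$. In case B, $a^2\le d/(C_4n)$, and $\lambda\ge1/(C_4\eps_0)$
is as large as we wish. In both cases $\lambda\le\bar\kappa$, and both $a$ and
$q/n\le(\lambda n)^{-1/2}$ are as small as we wish. Take $U$, $\omega$ and $\varphi$
from the two lemmas.

\smallskip
\emph{The density.} Fix a smooth $\chi_0\colon\R\to[0,1]$ that is supported in
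$[1/4,4]$ and equals $1$ on $[1/2,2]$. Let
$\chi=\chi_0(|x|/\sqrt m)\,\chi_0(|y|/\sqrt n)$, and define $\tilde f_0=hf_0$ by
\[
h=\prod_{i=1}^n(1+au_i),\qquad u_i=\chi\sin(\omega z_i),\qquad z=U(y)x .
\]
The reflection of $x$ along the $i$-th row of $U(y)$ preserves $\pi_0$ and $\chi$.
It changes the sign of $z_i$ and fixes the other $z_l$. Consequently
$\int h\dd\pi_0=1$ and $\int h^2\dd\pi_0\le(1+a^2)^n\le e^\lambda$.

Consider a line in $X$ traversed at unit speed. On the support of $\chi$, the
derivatives along it satisfy $|\dot z|\le C$, $|\ddot z|+|\dot\chi|\le Cn^{-1/2}$ and
$|\ddot\chi|\le C/n$. Therefore
\begin{gather*}
\sum_i\dot u_i^2\le2n\dot\chi^2+2\omega^2|\dot z|^2\le C\omega^2,\\
\sum_i|\ddot u_i|\le n|\ddot\chi|+2\omega\sqrt n\,|\dot\chi||\dot z|
+\omega^2|\dot z|^2+\omega\sqrt n\,|\ddot z|\le C\omega^2 .
\end{gather*}
As $a\le1/2$, we get $|\ddot v|\le Ca\omega^2\le16Cc_1\le\beta$. So
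$\tilde f_0\in\mathcal F(d,\beta,\bar\kappa)$.

\smallskip
\emph{A randomized statistic.} Given $(x,y)$, draw an independent $R$ distributed
as the norm of a standard Gaussian vector in $\R^m$, and put $z'=Rz/|x|$. Then draw
conditionally independent signs $\xi_i\in\{\pm1\}$ with means $\varphi(z_i')$. Let
\[
Z=n^{-1/2}\sum_i\xi_i,\qquad \xi_S=\prod_{i\in S}\xi_i,\qquad
W_S=\E[\xi_S\mid x,y].
\]
Every measure on $X$ is extended by this randomization, which preserves Hellinger
distances. The function $W_S$ depends only on $x/|x|$ and $y/|y|$.

Write $\E_h$ for the expectation under $\tilde\pi_0$. Expand the product $h$ and use
the reflections. Since $\varphi$ is odd, only one term survives:
\[
\E_h\xi_S=a^{|S|}\,\E_{\pi_0}\Big[\chi^{|S|}\prod_{i\in S}\varphi(z_i')
\sin(\omega z_i)\Big].
\]
Under $\pi_0$, the vector $z'$ is standard Gaussian and
$\E(z_i-z_i')^2=\E(|x|-R)^2/m\le2/m$. For $|S|\le2$ this gives
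$\E_h\xi_S=a^{|S|}(c_*^{|S|}+O(\Delta))$, where
$\Delta=\omega/\sqrt m+\pi_0(\chi\ne1)$ is as small as we wish. Hence
\begin{equation}\label{eq:moments}
\E_hZ\ge\sqrt\lambda/4,\qquad \E_hZ^2\le1+\lambda,\qquad
\operatorname{Var}_hZ\le1+\lambda/1000 .
\end{equation}

\smallskip
\emph{Operator norms.} Regard $W_S$, $|S|=j$, as the kernel of an operator between
the $L^2$ spaces of the two spheres. It is the radial average of the kernel
$F(U_S(y)x)$, where $F=\varphi^{\otimes j}$ and $x$ is standard Gaussian. So
$\|W_S\|_\op$ is at most the norm of the latter kernel, and
\[
\|W_S\|_\op^4\le\E_{y,y'}\Gamma(y,y')^2,\qquad
\Gamma(y,y')=\E_x\big[F(U_S(y)x)\,F(U_S(y')x)\big].
\]
The two arguments of $F$ are standard Gaussian vectors with cross-covariance
$U_S(y)U_S(y')^\top$. Rotate them so that this matrix is diagonal, with entries
$\vartheta_i$. Orthonormal Hermite polynomials of the two vectors with multi-indices
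$\alpha,\alpha'$ then have correlation
$\delta_{\alpha\alpha'}\prod_i\vartheta_i^{\alpha_i}$. Every rotation of $F$ has norm
at most $1$ and contains only total degrees $\ge qj$. Thus
$|\Gamma(y,y')|\le\|U_S(y)U_S(y')^\top\|_\op^{qj}$. By \eqref{eq:frames} and
Jensen's inequality,
\begin{equation}\label{eq:W}
\binom nj^{-1}\sum_{|S|=j}\|W_S\|_\op\le(C_3qj/n)^{qj/4}.
\end{equation}

\smallskip
\emph{Consequence of low rank.} Let $g=pf_0$ be as in the theorem. Then $p$ also has
property (R). Let $p_1$ and $p_2$ be the averages of $p$ over the direction of $y$
and of $x$, respectively. Put
\[
H=2e^\lambda/\eps^2,\qquad E=\{p_1\le H,\ p_2\le H\},\qquad \mu=p\mathbf 1_E\,\pi_0 .
\]
Then $\pi_0(X\setminus E)\le2/H$, so $\tilde\pi_0(X\setminus E)\le\eps$ by the
Cauchy--Schwarz inequality. The measure $\mu$ has mass at most $1$, and
\begin{equation}\label{eq:close}
\|\psi-\sqrt p\,\mathbf 1_E\|^2\le2\eps .
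\end{equation}
For fixed radii, $E$ is a product set, so the kernel $p\mathbf 1_E$ has rank at most
$r$. It is nonnegative with row and column integrals at most $H$. By the Schur test
its operator norm is at most $H$, and so its nuclear norm is at most $rH$. Trace
duality and integration over the radii give
$|\int\xi_S\dd\mu|\le rH\|W_S\|_\op$. For $K_j=j!\,n^{-j/2}\sum_{|S|=j}\xi_S$,
estimate \eqref{eq:W} therefore yields
\begin{equation}\label{eq:K}
\Big|\int K_j\dd\mu\Big|\le rH\,n^{j/2}(C_3qj/n)^{qj/4}.
\end{equation}
From $\xi_i^2=1$ we get the Krawtchouk recurrence
\[
K_0=1,\qquad K_1=Z,\qquad K_{j+1}=ZK_j-\frac{j(n-j+1)}nK_{j-1}.
\]
So $K_j$ is a monic polynomial of degree $j$ in $Z$. Its zeros are the eigenvalues
of a symmetric tridiagonal matrix with zero diagonal and off-diagonal entries in
$[0,\sqrt j]$. They lie in $[-2\sqrt j,2\sqrt j]$.

\smallskip
\emph{Case A.} Suppose that $|\int K_j\dd\mu|\le\sqrt\eps$ for $j=1,2$. As
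$K_2=Z^2-1$, both $\int Z^2\dd\mu$ and $\E_hZ^2$ are at most $2$. By
\eqref{eq:close} and the Cauchy--Schwarz inequality,
\[
\Big|\E_hZ-\int Z\dd\mu\Big|
\le\sqrt{2\eps}\,\Big(2\E_hZ^2+2\int Z^2\dd\mu\Big)^{1/2}\le4\sqrt\eps .
\]
This contradicts \eqref{eq:moments} once $C_4>400$. Hence \eqref{eq:K} gives
$rHn(2C_3q/n)^{q/4}\ge\sqrt\eps$. For large $C_4$ we have
$n/q\ge\sqrt{C_4\eps n}\ge2eC_3\sqrt{\eps d}$. Since $1/\eps\le d$, it follows that
\[
\log r\ge\frac q4\log\big(e\sqrt{\eps d}\big)-C\log d .
\]
Here $q\asymp\sqrt{d/\eps}$ and $1/\eps\le\sigma\le2/\eps$. As
$\Xi(\sigma)\ge\sqrt d$, the claim follows for large $d$.

\smallskip
\emph{Case B.} Let $j$ be the largest even integer with
$10\sqrt j\le\sqrt\lambda/8$. Then $2\le j\le\lambda\le n$ and $j\ge\lambda/C$. By
\eqref{eq:moments} and Chebyshev's inequality, the event $\{Z\ge10\sqrt j\}$ has
probability at least $0.9$ under $\tilde\pi_0$. By \eqref{eq:close}, its
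$\mu$-measure is at least $(\sqrt{0.9}-\sqrt{2\eps})^2\ge1/2$. The location of the
zeros shows that $K_j\ge(8\sqrt j)^j$ on this event. Since $j$ is even, it also
shows that $K_j\ge-(4\sqrt j)^j$ everywhere. Thus $\int K_j\dd\mu\ge j^{j/2}$.

For small $a$ we have $C_3qj/n\le C_3a\le\sqrt a$, $j/n\ge a^4$ and $q\ge32$. So
\eqref{eq:K} gives $rH\ge a^{2j-qj/8}\ge a^{-qj/16}$. Moreover,
$\log H\le\lambda+C\log d$, and $\lambda\le\frac{qj}{32}\log\frac1a$ for small $a$.
Hence
\[
\log r\ge\frac{qj}{32}\log\frac1a-C\log d .
\]
Here $qj\asymp\sqrt{d\bar\kappa}$, $a^{-2}=C_4n/\bar\kappa\ge ed/\sigma$ and
$\bar\kappa\le\sigma\le2\bar\kappa$. This completes the proof.
\end{proof}

\section{Algorithm}\label{sec:alg}

Minimizing $\mathscr J_N$ exploits ranks that are smaller than the a priori bound,
but it is a nonconvex problem. The a priori bound itself is attained by a linear
method. We use the well-known Monte Carlo projection with Christoffel sampling
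\cite{WW,CM}, applied to the square root of the density as in \cite{CDZ,WZ}.

Let $H_1,\dots,H_M$, $M=\binom{d+k}k$, be the orthonormal Hermite polynomials of
total degree at most $k$, and put $w=M^{-1}\sum_jH_j^2$.
\begin{enumerate}
\item Draw $x^1,\dots,x^N$ independently from $w\pi_0$, which is a uniform mixture
of product measures, and evaluate $u=c\psi$ there.
\item Form $\hat P=\sum_j\hat c_jH_j$ with
$\hat c_j=N^{-1}\sum_iu(x^i)H_j(x^i)/w(x^i)$.
\item Expand $p=\hat P^2$ into monomials, assemble its cores as in
Lemma~\ref{lem:rank} on a single unbounded layer, and return $f_p$. The
normalization is $\int p\dd\pi_0=\sum_j\hat c_j^2$.
\end{enumerate}

\begin{proposition}\label{prop:alg}
Under the hypotheses of Lemma~\ref{lem:poly},
\[
\E\,\dH(f,f_p)\le256\Lambda^2/k^2+32\tau(s)+32e^{-s}+4M/N+2\zeta .
\]
\end{proposition}

\begin{proof}
We may assume $c=1$. The $\hat c_j$ are unbiased estimates of the Hermite
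coefficients of $\psi$. Their variances sum to at most
$N^{-1}\int\psi^2w^{-1}\sum_jH_j^2\dd\pi_0=M/N$. So
$\E\|\psi-|\hat P|\|^2\le\|\psi-P\|^2+M/N$. Apply Lemma~\ref{lem:poly} and
\eqref{eq:H}.
\end{proof}

Count arithmetic operations, univariate draws and evaluations of $u$ at unit cost.
The work is then polynomial in $d$, $M$ and $N$. With the parameters of
Theorem~\ref{thm:sharp}(i), an expected error $\eps$ costs $\exp(O(\Xi(\sigma)))$ in
$\dH$ and, by \eqref{eq:KL}, $\exp(O(\Xi(\sigma')))$ in $\dKL$. By
Theorem~\ref{thm:sharp}(ii), merely writing down the cores costs
$\exp(c_\beta\Xi(\sigma))$ in the worst case.

\section{Applications}\label{sec:app}

\subsection{Bayesian inversion}

A transport to a posterior is usually computed by minimizing
$\mathscr L=\dKL(f_0,\tilde f_0)$. For log-concave perturbed priors, the value of
this loss alone bounds the remaining cost.

\begin{proposition}\label{prop:bayes}
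Let $\alpha\in(0,1)$ and $\tilde f_0=e^{-V}$, where $V\in C^2(X)$ and
$\alpha I\preceq\nabla^2V\preceq\alpha^{-1}I$. Let $\pi_0$ be standard Gaussian.
Suppose that $\mathscr L\le\bar\kappa$, with $\bar\kappa$, $\eps$ and $\sigma$ as in
Theorem~\ref{thm:sharp}. Then the Hellinger statements of that theorem, both upper
and lower, hold for this class, with constants depending only on $\alpha$.
\end{proposition}

\begin{proof}
Assumption~\ref{ass} holds with $\beta=1/\alpha$, and $\kappa\le\mathscr L$.
Proposition~\ref{prop:grad} and \eqref{eq:BE} give
$\|\nabla v\|^2\le G^2+\beta^2=O(\sqrt{d\sigma})$ and
$W_2^2(\pi_0,\tilde\pi_0)\le2\sigma/\alpha$. Since $\nabla v$ is $\beta$-Lipschitz,
$\int|\nabla v|^2\dd\tilde\pi_0=O(\sqrt{d\sigma})$ as well. By \eqref{eq:BE} again,
the mean and the variance of $v$ under $\tilde\pi_0$ are $O(\sqrt{d\sigma})$. Take
$s=C\sqrt{d\sigma}$ with $C$ large. Chebyshev's inequality and
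$\sqrt{d\sigma}\ge1/\eps$ give $\tau(s)+e^{-s}=O(\eps/C)$. The proof of
Theorem~\ref{thm:sharp}(i) applies with this $s$.

For the lower bound, use the density of Section~\ref{sec:lower} with
$\beta=1-\alpha$. It has $\mathscr L\le a^2n\le\bar\kappa$, because
$\int u_i\dd\pi_0=0$ and $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$.
\end{proof}

\begin{example}(\textbf{Laplace transport})
Let $f\propto e^{-J\Psi}$, where $J$ is the concentration parameter. Suppose that
$\alpha I\preceq\nabla^2\Psi\preceq I$ and that $\nabla^2\Psi$ is Lipschitz in
operator norm, uniformly in $d$. With the minimizer $y_*$ of $\Psi$, put
$\tilde T(x)=y_*+(J\nabla^2\Psi(y_*))^{-1/2}x$. Then
$|\nabla v(x)|=O(|x|^2/\sqrt J)$, so $\mathscr L=O(d^2/J)$ by \eqref{eq:BE}. Any
fixed accuracy is therefore reached at cost $e^{o(d)}$ as soon as $J/d\to\infty$.
The Laplace approximation itself is accurate in general only when
$J/d^2\to\infty$, see \cite{Kat}.
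\end{example}

\subsection{Marginals and a criterion for low ranks}

The conclusion of \cite{EGM} asks which coordinate transformations lead to low
ranks. We can answer this on the exponential scale whenever the transformed density
is log-concave and well conditioned. That mutual information limits tensor network
models is known, see \cite{Con,Lu}. The point of the next result is the converse.

\begin{theorem}
Fix $\alpha\in(0,1]$. For each $d$, let $\mu=\mu_d=e^{-V}$ be a $C^2$ probability
density on $\R^d$ with $\alpha I\preceq\nabla^2V\preceq I$. Let
$\mathcal I_i=\dKL(\mu,\mu_{\le i}\otimes\mu_{>i})$ be the mutual information between
the first $i$ coordinates and the others. The following are equivalent as
$d\to\infty$.
\begin{enumerate}
\item[(a)] There are probability densities $g$ of Cartesian TT rank $e^{o(d)}$ with
$\dH(\mu,g)\to0$.
\item[(b)] $\max_i\mathcal I_i=o(d)$.
\end{enumerate}
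\end{theorem}

\begin{proof}
The marginals of $\mu$ obey the same Hessian bounds. The lower bound is due to
Brascamp and Lieb~\cite{BL}, and the upper bound follows by differentiating under
the integral. Let $\nu$ be the product of the marginals over any partition of the
coordinates, and put $v=\log(\mu/\nu)$. Apply Lemma~\ref{lem:exp} with reference
$\nu$, $\beta=1$ and $\Lambda=\sqrt d$. Jensen's inequality under $\mu$ gives
\begin{equation}\label{eq:fisher}
\int|\nabla v|^2\dd\mu\le\frac2t\,\dKL(\mu,\nu)+4td,\qquad0<t\le1/4 .
\end{equation}

(a)$\Rightarrow$(b). Suppose that $\mathcal I_i\ge cd$ along a subsequence, for some
$c>0$ and $i=i(d)$. Take $\nu=\mu_{\le i}\otimes\mu_{>i}$. By \eqref{eq:BE} and
\eqref{eq:fisher}, $\operatorname{Var}_\mu v=o(\mathcal I_i^2)$. The set
\[
A=\{v>\mathcal I_i/2,\ g_{\le i}\le10\mu_{\le i},\ g_{>i}\le10\mu_{>i}\}
\]
thus has mass at least $0.8-o(1)$ under $\mu$, and hence under $g$. If $g$ has rank
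$r$, the kernel $g/\sqrt{g_{\le i}\,g_{>i}}$ has rank at most $r$. By the Schur test
its operator norm is at most $1$, so its squared $L^2$ norm is at most $r$.
Therefore
\[
\Big(\int_Ag\Big)^2\le r\int_Ag_{\le i}\,g_{>i}\le100\,r\,e^{-\mathcal I_i/2},
\]
which contradicts $r=e^{o(d)}$.

(b)$\Rightarrow$(a). Choose integers $b\to\infty$ with $b\le\sqrt d$ and
$b\max_i\mathcal I_i=o(d)$. Split the coordinates into $b$ consecutive blocks of size
at most $l=\lceil d/b\rceil$, and let $\nu$ be the product of the block marginals.
The chain rule gives $\dKL(\mu,\nu)\le b\max_i\mathcal I_i=o(d)$. By
\eqref{eq:fisher}, the function $\psi=\sqrt{\mu/\nu}$ satisfies
$\int|\nabla\psi|^2\dd\nu=o(d)$.

By Caffarelli's theorem~\cite{Caf}, the optimal transport map from the standard
Gaussian to each block marginal is $\alpha^{-1/2}$-Lipschitz. Let $T$ be the product
of these maps; it is invertible almost everywhere. The Gaussian Dirichlet energy of
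$\psi\circ T$ is $o(d)$. So $\psi\circ T$ is within $o(1)$, in the Gaussian $L^2$
norm, of a polynomial $P$ of degree $k=o(d)$. The function
$F=\sqrt\nu\,(P\circ T^{-1})$ is then within $o(1)$ of $\sqrt\mu$ in $L^2(\R^d)$. It
is a sum of $\binom{d+k}k=e^{o(d)}$ products of block functions.

It remains to control the cuts inside the blocks. We may assume that $\mu$ is
centred. Then
\[
\int\big(|\nabla\sqrt\mu|^2+\tfrac14|x|^2\mu\big)\dd x
=\tfrac14\int(\Delta V+|x|^2)\dd\mu=O(d).
\]
The Hermite functions of total degree $j$ are eigenfunctions of $-\Delta+|x|^2/4$
with eigenvalue $j+d/2$. So the part of $\sqrt\mu$ of degree above $bd$ has squared
norm $O(1/b)$. Let $\Pi$ be the tensor product, over the blocks, of the projections
onto Hermite functions of degree at most $bd$. Then $\Pi F$ is within $o(1)$ of
$\sqrt\mu$. The range of each block projection is spanned by at most
$\binom{bd+l}l\le(e(b^2+1))^l=e^{o(d)}$ product functions. Hence $\Pi F$ has rank
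$e^{o(d)}$ across every cut, and its normalized square is the required $g$.
\end{proof}

\section{Conclusion}

For perturbed priors of bounded curvature, all error terms of the layered tensor
reconstruction are controlled by the defect of the transport. The resulting
exponent $\sqrt{d\sigma}\log(ed/\sigma)$ for ranks and total work is optimal up to
a constant factor. It quantifies the trade-off, proposed in \cite{EGM}, between
improving the transport and enlarging the discretization. The bounds are worst-case
bounds, and particular densities can have much smaller ranks. Two questions are not
settled here:
\begin{itemize}
\item evaluations: the lower bound concerns ranks and hence total work, and the
number of density evaluations alone may be smaller;
\item Kullback--Leibler divergence: the bounds match in $d$ and $\bar\kappa$ at fixed
accuracy, but leave a gap between $\sigma$ and $\sigma'$ as $\eps\to0$.
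\end{itemize}

\end{document}
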